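# A SHORT PROOF OF THE ASYMPTOTIC EFFICIENCY OF SACKS'S ESTIMATOR OF A LOCATION PARAMETER

Claude

*Autonomous unpublished manuscript*

> Sacks (1975) estimated the center of an unknown symmetric density $f$ by a combination of order statistics with estimated weights and random trimming. We give a short proof that this estimator is asymptotically efficient when $f$ is positive inside an interval of support, has finite Fisher information, and has $F|f'|/f^2$ bounded in the lower tail. These conditions, and our conditions on the tuning sequences, are implied by those of Sacks. The proof rests on the Cauchy–Schwarz and Kolmogorov inequalities and covers both of his tail cases at once.

*AMS subject classifications.* Primary 62G20; secondary 62G30, 62G35.

*Key words and phrases.* Adaptive estimation, center of symmetry, order statistics, martingales.

## 1. Introduction.

Let $X_1,\dots,X_n$ be a sample from $F(x-\theta)$, where $F$ is symmetric and unknown. Sacks [8] showed that the estimator $\tilde\theta_n$ defined in (1.3) below attains the Cramér–Rao bound asymptotically. Our purpose is to give a simpler proof of this theorem, for the same estimator and under somewhat weaker assumptions.

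The possibility of such adaptation was pointed out by Stein [9]. Van Eeden [11] achieved it under a monotonicity condition, and Beran [1] and Stone [10] under minimal conditions. Portnoy and Koenker [7] and Welsh [13] constructed adaptive $L$-estimators for linear models using kernel estimates. Recently Wang and Gao [12] obtained finite-sample bounds, optimal up to constants under shape restrictions, for adaptively weighted order statistics. All of these papers concern other estimators. The only earlier proof for $\tilde\theta_n$ that we know is the one in [8], which is written out for one of two alternative tail conditions. The other, which covers the Cauchy law, is left to the reader.

We now state the assumptions and define the estimator.

**ASSUMPTION A.**

1. $F$ has a density $f$, symmetric about $0$, whose support is an interval (possibly infinite) and which is positive in the interior of that interval.
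2. The function $h(t)=f(F^{-1}(t))$, with $h(0)=h(1)=0$, is absolutely continuous, and $0<\int_0^1h'^2<\infty$.
3. For some $M<\infty$ and $0<\varepsilon<\frac14$,
$$t\,|h'(t)|\le M h(t)\qquad\text{for almost all } t\in(0,2\varepsilon). \tag{1.1}$$

A.1 and A.2 are as in [8], and $\int_0^1h'^2$ is the Fisher information. In place of A.3, Sacks assumes (among other things) that near $0$ one has $h'>0$ and either (1.1) itself or $\int_a^bh'\le(b-a)Mh(a)/a$ for all $a<b$. In the second case, dividing by $b-a$ and letting $b\downarrow a$ gives (1.1). Thus both of his cases are included. Condition (1.1) says that $F|f'|/f^2$ is bounded in the lower tail, as in Csörgő and Révész [5].

The positive numbers $\gamma,\lambda,d$ below depend on $n$, and limits are taken as $n\to\infty$.

**ASSUMPTION B.**

1. $\gamma,\lambda,d\to0$.
2. $d=o(\gamma)$ and $nd\gamma^2\to\infty$.
3. $n^{-1/2}=O(d)$.
4. $\gamma=O(\lambda^2)$.

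Sacks assumes B.1, B.3, $d=o(\gamma^2)$ and $\gamma|\log\gamma|=O(\lambda^2)$. These imply Assumption B, since $nd\gamma^2=(nd^2)(\gamma^2/d)$.

Take points $t_1<\dots<t_k$ with spacing $d$ such that $t_i+t_{k+1-i}=1$, $t_1>\gamma$ and $t_1\to0$. (The last requirement is implicit in [8], where the number of terms is $\sim d^{-1}$.) Put $N=n+1$. As in [8], we suppose that $Nt_i$ and $N\gamma/2$ are integers; rounding is discussed at the end. Let $X(t)$ be the order statistic of rank $Nt$, and set
$$\sigma_i=t_i-\frac\gamma2,\qquad \tau_i=t_i+\frac\gamma2,\qquad \hat h_i=\frac{\gamma}{X(\tau_i)-X(\sigma_i)},\qquad \tilde h_i=\frac{\hat h_i+\hat h_{k+1-i}}2. \tag{1.2}$$
Let $I_1$ be the least $i$ such that $\tilde h_j\ge\lambda$ whenever $i\le j\le k+1-i$. With $I=I_1+1$ and $J=k-I$, Sacks's estimator is
$$\tilde\theta_n=\frac{\sum_I^J(\tilde h_{i+1}-\tilde h_i)\big(\tilde h_{i+1}X(t_{i+1})-\tilde h_iX(t_i)\big)}{\sum_I^J(\tilde h_{i+1}-\tilde h_i)^2}. \tag{1.3}$$
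It may be given any value when the denominator vanishes.

**THEOREM.** *Under Assumptions* A *and* B, *$n^{1/2}(\tilde\theta_n-\theta)$ converges in law to the normal distribution with mean $0$ and variance $1/\int_0^1h'^2$.*

Two observations shorten the proof. The first is that $\tilde h$ should be compared with its exact population counterpart $g$, rather than with $h$. The relative error is then of order $n^{-1/2}\gamma^{-1}=o(d^{1/2})$, while the difference quotients of the quantile process have $L_2$ norm of order $d^{-1/2}$. So the Cauchy–Schwarz inequality removes everything beyond the first-order term in the expansion of $\tilde h$.

The second is that the sums which require cancellation are martingales with nonrandom weights. Kolmogorov's inequality bounds them over all ranges of summation at once. We therefore avoid locating the trimming point to within $O(\gamma)$, estimating the modulus of continuity of the quantile process, and the term-by-term reductions (3.19)–(3.41) of [8].

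The centering in (3.3) and the counting of overlapping intervals in the proof of (2.9) follow Sacks. He also uses exponential variables, in his final step. Their use for linear combinations of order statistics goes back to Chernoff, Gastwirth and Johns [4]; see also Bjerve [2]. The mean value argument for (2.9) is in the manner of [5]. Identity (2.8) is a discrete form of a decomposition of Brownian motion studied, in connection with Hardy's inequality, by Jeulin and Yor [6]. No result of these papers is assumed.

Section 2 contains the notation and the basic estimates. In Section 3, Lemma 1 expands $\tilde h$, Lemma 2 treats the trimming and the denominator, and Lemma 3 reduces the numerator to a sum with nonrandom weights, whose limit is then found.

## 2. Preliminaries.

Since $\tilde\theta_n$ is translation equivariant, we take $\theta=0$. Throughout, $n$ is large and $C$ denotes constants not depending on $n$ or $i$. Put $Q=F^{-1}$ and $q(t)=t(1-t)$. On $(0,1)$ the function $h$ is positive and continuous, $Q'=1/h$, $h(1-t)=h(t)$ and $Q(1-t)=-Q(t)$.

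**Notation.** Let $K=\{a,\dots,k+1-a\}$ be the largest block of this form, with $a\ge1$, on which $h(t_i)\ge\lambda/2$. It is nonrandom, and $t_a\to0$. For $0\le t'-t\le\gamma$, A.2 and B.4 give, uniformly,
$$|h(t')-h(t)|^2\le\gamma\int_t^{t'}h'^2=o(\gamma)=o(\lambda^2).$$
Hence
$$h(t)/h(t_i)\to1\qquad\text{uniformly for } i\in K,\ |t-t_i|\le\gamma. \tag{2.1}$$

Sequences are indexed by $K$ and multiplied termwise. For a sequence $x$, put $\bar x_i=x_{i+1}$ and $Dx=(\bar x-x)/d$, omitting the last index. Write
$$\|x\|_\infty=\max_i|x_i|,\qquad \|x\|^2=d\sum_ix_i^2,\qquad \langle x,y\rangle=d\sum_{i=I}^Jx_iy_i,$$
where undefined terms count as zero. Only the bracket involves the random limits $I$ and $J$. We use without comment the relations
$$|\langle x,y\rangle|\le\|x\|\,\|y\|,\qquad \|x\|\le\|x\|_\infty\le d^{-1/2}\|x\|,$$
$$\|Dx\|\le2d^{-1}\|x\|,\qquad D(xy)=\bar x\,Dy+y\,Dx.$$
Convergence of $x$ in $L_2$ refers to the step function equal to $x_i$ on $[t_i,t_i+d)$ and to zero elsewhere.

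Five grids $s=(s_i)$ occur: the main grid $(t_i)$ and the four *side grids* $\sigma,\tau,1-\sigma,1-\tau$. For a function $\varphi$, we write $\varphi^s$ for the sequence $(\varphi(s_i))$. The superscript is always dropped for the main grid.

**The population weights.** Define
$$g(t)=\frac{\gamma}{Q(t+\gamma/2)-Q(t-\gamma/2)},\qquad \rho^s_i=\frac{g(t_i)}{h(s_i)}.$$
Thus $g(t)$ is the harmonic mean of $h$ over $[t-\gamma/2,t+\gamma/2]$, and $g\le\max h$. For each of the five grids,
$$\|\rho^s-1\|_\infty\to0,\qquad Dg\to h'\ \text{ in }L_2,\qquad \|g\,D\rho^s\|\to0, \tag{2.2}$$
and moreover
$$q_i\,|(Dg)_i|\le Cg_i\qquad\text{when } t_i\notin[\varepsilon,1-\varepsilon]. \tag{2.3}$$

To prove these, note that $\rho^{1-s}=\rho^s$, so the reflected grids may be ignored. The first assertion follows from (2.1). Differentiation gives
$$g'(t)=\frac{g(t)^2}{h(t-\gamma/2)\,h(t+\gamma/2)}\cdot\frac1\gamma\int_{t-\gamma/2}^{t+\gamma/2}h', \tag{2.4}$$
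and by (2.1) the first factor tends to $1$ uniformly on $[t_a,1-t_a]$. Since $(Dg)_i$ is the average of $g'$ over $[t_i,t_{i+1}]$, (2.3) follows from (2.4), (1.1), (2.1) and symmetry.

Next, consider translation by $\pm\gamma/2$, the moving average of width $\gamma$, averaging over cells of length $d$, and restriction to $[t_a,1-t_a]$. Each is a contraction of $L_2(\mathbb R)$ that tends strongly to the identity, as one checks on continuous functions of compact support. Hence $Dg\to h'$ and $Dh^s\to h'$ in $L_2$. Finally, $g=\rho^sh^s$ gives $g\,D\rho^s=\rho^s(Dg-\bar\rho^sDh^s)\to0$ in $L_2$. This proves (2.2).

**Three martingale bounds.** Let $S_m=e_1+\dots+e_m$, where $e_1,\dots,e_N$ are independent standard exponential variables. The ratios $S_m/S_N$, $1\le m\le n$, have the joint law of $n$ uniform order statistics [3]. We may therefore take $X(t)=Q(U(t))$ with $U(t)=S_{Nt}/S_N$. For $t$ a multiple of $1/N$, put
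$$B(t)=N^{-1/2}(S_{Nt}-Nt),\qquad W(t)=B(t)-tB(1).$$
Then, using B.3,
$$N^{1/2}(U(t)-t)=\kappa W(t),\qquad \kappa=N/S_N=1+O_p(d). \tag{2.5}$$
The process $B$ has independent centered increments, with $EB(t)^2=t$ and $EB(t)^4\le9t^2$. Reversing the order of the $e_j$ turns $W(t)$ into $-W(1-t)$.

We use Kolmogorov's inequality in the following form. If the $\xi_i$ are martingale differences, read forward or backward, then the probability that $|\sum\xi_i|>2c$ for some block of consecutive indices is at most $c^{-2}\sum_iE\xi_i^2$. These facts give at once
$$\max_t|W(t)|=O_p(1),\qquad EW(t)^4\le Cq(t)^2,\qquad \|DB^s\|=O_p(d^{-1/2}). \tag{2.6}$$

For nonrandom sequences $w$ and any side grid $s$, we claim that
$$\begin{aligned}
&\text{(a)}\quad\langle w,DB\rangle=O_p(\|w\|),\\
&\text{(b)}\quad\langle w,W/q\rangle=O_p(\|w\|),\\
&\text{(c)}\quad\langle w,(DB^s)(DB)\rangle=O_p(d^{-1/2}\|w\|).
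\end{aligned} \tag{2.7}$$
We prove these bounds uniformly over all blocks of consecutive indices in place of $\{I,\dots,J\}$.

In (a) the summands are independent and centered, with variances $dw_i^2$.

For (b), use at $t=t_i$ the identity
$$d\,\frac{B(t)}t=\big[B(t+d)-B(t)\big]+(t+d)\left[\frac{B(t)}t-\frac{B(t+d)}{t+d}\right]. \tag{2.8}$$
Sample means form a backward martingale, and hence so does $B(t)/t$, whose variance is $1/t$. The last term of (2.8) is thus a backward martingale difference with variance $d(t+d)/t\le2d$. Multiplying by $w_i$ and applying Kolmogorov's inequality to the two sums gives (b) with $B(t)/t$ in place of $W/q$. The bound follows for $W(t)/t=B(t)/t-B(1)$, and by reversal for $W(t)/(1-t)$. The sum of these two functions is $W/q$.

For (c), call the open interval between $s_i$ and $s_{i+1}$ the partner of the cell $(t_i,t_{i+1})$. If $s$ is $\sigma$ or $\tau$, no cell meets its partner, because $d\le\gamma/2$. Otherwise the partners are the mirror images of the cells in one fixed point, and only a cell containing that point meets its partner. There is at most one such cell, and its summand has absolute mean at most $|w_i|\le d^{-1/2}\|w\|$.

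Every other summand has variance $w_i^2$. Those whose partner lies to the left are martingale differences when the $e_j$ are revealed in increasing order. Those whose partner lies to the right are martingale differences when the $e_j$ are revealed in decreasing order. Since $\sum w_i^2=d^{-1}\|w\|^2$, (c) follows.

**The quantile process.** For each of the five grids put $Y^s_i=N^{1/2}g_i\,(X(s_i)-Q(s_i))$. Then
$$Y^s=\rho^sW^s+R^s,\qquad \|R^s\|=O_p(d). \tag{2.9}$$

Indeed, by (2.5) and the mean value theorem,
$$Y_i^s=\kappa\rho_i^sW(s_i)(1+\beta_i),\qquad \beta_i=h(s_i)/h(z_i)-1,$$
with $z_i$ between $s_i$ and $U(s_i)$. So it suffices to show that $\|W^s\beta\|=O_p(d)$. By (2.5), (2.6) and B.3, we may work on the event $\max_t|U(t)-t|\le cd$, where $c$ is a large constant. Eventually $cd\le\gamma/4\le\frac12\min(s_i,1-s_i)$.

If $s_i\in[\varepsilon,1-\varepsilon]$, then $h(z_i)$ is bounded away from zero, and
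$$\beta_i^2\le Ccd\int_{s_i-cd}^{s_i+cd}h'^2.$$
No point lies in more than $2c+1$ of these intervals, so these indices contribute $O_p(d^2)$ to $\|W^s\beta\|^2$. For the other indices, (1.1), (2.1) and symmetry give $|\beta_i|\le C|U(s_i)-s_i|/q(s_i)$, whence
$$|W(s_i)\beta_i|\le C\kappa d\;W(s_i)^2/q(s_i).$$
By the fourth moment bound in (2.6), they also contribute $O_p(d^2)$. This proves (2.9).

In particular, $\|R^s\|_\infty=o_p(1)$ and $\|DR^s\|=O_p(1)$. Differencing (2.9) gives
$$DY^s=\bar\rho^s\big(DB^s\mp B(1)\big)+W^sD\rho^s+DR^s, \tag{2.10}$$
with the upper sign for increasing grids. Since $g_i\ge\lambda/3$, (2.2) and Assumption B give $\|D\rho^s\|=o(\lambda^{-1})=o(d^{-1/2})$. Thus (2.2), (2.6), (2.9) and (2.10) yield
$$\|Y^s\|_\infty=O_p(1),\qquad \|DY^s\|=O_p(d^{-1/2}),\qquad \|g(DY^s-\bar\rho^sDB^s)\|=O_p(1). \tag{2.11}$$

## 3. Proof of Theorem.

Put $\eta=N^{-1/2}\gamma^{-1}$, so that $\eta d^{-1/2}\to0$ by B.2. Let
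$$v=Y^\tau-Y^\sigma,\qquad v^*=Y^{1-\sigma}-Y^{1-\tau},\qquad V=\tfrac12(v+v^*).$$
The definitions give $g_i/\hat h_i=1+\eta v_i$ and $g_i/\hat h_{k+1-i}=1+\eta v_i^*$ exactly. Hence
$$\tilde h=(1+u)g,\qquad\text{where}\quad 1+u=\tfrac12\big[(1+\eta v)^{-1}+(1+\eta v^*)^{-1}\big]. \tag{3.1}$$

**LEMMA 1.** *We have $\|u\|_\infty=O_p(\eta)$, $\|Du\|=o_p(1)$ and*
$$D\tilde h=Dg-\eta g\,DV+r,\qquad \|r\|=O_p(\eta). \tag{3.2}$$
*In particular, $\|D\tilde h-Dg\|=o_p(1)$.*

**PROOF.** The first assertion follows from (3.1) and (2.11). Also by (2.11), the sequence
$$D\big[(1+\eta v)^{-1}\big]=\frac{-\eta\,Dv}{(1+\eta v)(1+\eta\bar v)}$$
differs from $-\eta Dv$ in norm by $O_p(\eta^2d^{-1/2})=o_p(\eta)$. The same holds for $v^*$, so $\|Du+\eta DV\|=o_p(\eta)$. Moreover $\|\eta DV\|=O_p(\eta d^{-1/2})=o_p(1)$, and so $\|Du\|=o_p(1)$. The product rule gives (3.2) with $r=\bar u\,Dg+g(Du+\eta DV)$. ∎

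**LEMMA 2.** *We have $P(I\ge a)\to1$. In probability, $t_I\to0$ and $\langle D\tilde h,D\tilde h\rangle\to\int_0^1h'^2$.*

**PROOF.** By Lemma 1 and (2.2), $\max_{i\in K}|\tilde h_i/h(t_i)-1|=o_p(1)$. Fix $\delta\in(0,\frac12)$. Since $h$ is bounded away from zero on $[\delta,1-\delta]$, with probability tending to one $\tilde h_i\ge\lambda$ for all $t_i$ in that interval. Hence $t_I\to0$ in probability.

If $a=1$, then $I\ge a$ trivially. If $a>1$, then $h(t_{a-1})<\lambda/2$, so (2.1) gives $\tilde h_a\le(\frac12+o_p(1))\lambda$. The inequality $\tilde h_a<\lambda$ forces $I>a$, which proves the first assertion.

The last assertion follows from $t_I\to0$, $\|D\tilde h-Dg\|=o_p(1)$ and $Dg\to h'$ in $L_2$. ∎

The map $i\mapsto k-i$ preserves $\{I,\dots,J\}$, changes the sign of $D\tilde h$, and leaves $D(\tilde hQ)$ unchanged. Therefore $\langle D\tilde h,D(\tilde hQ)\rangle=0$. Since $N^{1/2}\tilde h(X-Q)=(1+u)Y$, we have, with probability tending to one,
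$$N^{1/2}\tilde\theta_n=\frac{\langle D\tilde h,D((1+u)Y)\rangle}{\langle D\tilde h,D\tilde h\rangle}. \tag{3.3}$$

**LEMMA 3.** *The numerator in* (3.3) *equals $\langle Dg,DY\rangle+o_p(1)$.*

**PROOF.** By Lemma 1, (2.2) and (2.11), $\|D\tilde h\|=O_p(1)$ and
$$\|D(uY)\|\le\|u\|_\infty\|DY\|+\|Y\|_\infty\|Du\|=o_p(1).$$
By (3.2), the numerator is therefore
$$\langle Dg,DY\rangle-\eta\langle g\,DV,DY\rangle+\langle r,DY\rangle+o_p(1).$$
The third term is $O_p(\eta d^{-1/2})=o_p(1)$. So is the second, provided that $\langle g\,DY^s,DY\rangle=O_p(d^{-1/2})$ for each side grid $s$. Now
$$\begin{aligned}
\langle g\,DY^s,DY\rangle={}&\langle g(DY^s-\bar\rho^sDB^s),\,DY\rangle+\langle\bar\rho^sDB^s,\,g(DY-\bar\rho\,DB)\rangle\\
&+\langle g\bar\rho^s\bar\rho,\,(DB^s)(DB)\rangle.
\end{aligned}$$
The first two brackets are $O_p(d^{-1/2})$ by (2.6) and (2.11), and the last is $O_p(d^{-1/2})$ by (2.7c). ∎

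It remains to find the limit law of $\langle Dg,DY\rangle$. Let $w=\bar\rho\,Dg$. This sequence is nonrandom and tends to $h'$ in $L_2$. By (2.10),
$$\langle Dg,DY\rangle=\langle w,DB\rangle-B(1)\langle w,1\rangle+\langle Dg,W\,D\rho\rangle+\langle Dg,DR\rangle. \tag{3.4}$$
We show that the last three terms are $o_p(1)$ and that the first is asymptotically normal.

In the second term, $\langle w,1\rangle\to\int_0^1h'=0$ in probability.

In the third term, the indices with $t_i\in[\varepsilon,1-\varepsilon]$ contribute at most $C\|W\|_\infty\|Dg\|\,\|gD\rho\|=o_p(1)$ in absolute value. The others contribute $\langle b,W/q\rangle$, where $b=q\,(Dg)(D\rho)$ at those indices and $b=0$ elsewhere. By (2.3) and (2.2), $\|b\|\le C\|gD\rho\|\to0$, so this is $o_p(1)$ by (2.7b).

For the fourth term, let $\psi$ be a fixed step function on $[0,1]$ with $m$ steps. The sum $\langle\psi,DR\rangle$ telescopes on each step, so
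$$|\langle Dg,DR\rangle|\le2m\|\psi\|_\infty\|R\|_\infty+\|Dg-\psi\|\,\|DR\|.$$
Here $\|R\|_\infty=o_p(1)$ and $\|DR\|=O_p(1)$. Also $\|Dg-\psi\|^2\to\int_0^1(h'-\psi)^2$, which can be made arbitrarily small by the choice of $\psi$. Hence the fourth term is $o_p(1)$.

Finally, let $L=\sum_iw_i(B(t_{i+1})-B(t_i))$, summed over all $i$ for which $w_i$ is defined. By Lemma 2 there are constants $\delta_n\to0$ with $P(t_I\le\delta_n)\to1$. Let $w^0$ be $w$ with its terms for $\delta_n<t_i<1-\delta_n$ set to zero, so that $\|w^0\|\to0$. When $t_I\le\delta_n$, the difference $L-\langle w,DB\rangle$ is the sum of $w_i^0(B(t_{i+1})-B(t_i))$ over two blocks of indices. It is therefore $o_p(1)$ by the uniform form of (2.7a).

Now $L=\sum_jc_j(e_j-1)$, with nonrandom coefficients satisfying
$$\sum_jc_j^2=\|w\|^2\to\int_0^1h'^2,\qquad \max_j|c_j|\le(Nd)^{-1/2}\|w\|\to0.$$
By Lindeberg's theorem, $L$ is asymptotically normal with mean $0$ and variance $\int_0^1h'^2$. By (3.4) and Lemma 3, so is the numerator of (3.3). The denominator tends to $\int_0^1h'^2$ in probability by Lemma 2, and $N/n\to1$. This proves the theorem. ∎

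**REMARK.** If the integrality convention is dropped, let $X(t)$ have rank $\lfloor Nt\rfloor$ and evaluate $U$, $B$ and $W$ at $\lfloor Nt\rfloor/N$. Then (2.5) acquires an additive error $O(N^{-1/2})=O(d)$, which goes into $R^s$. Disjoint cells remain disjoint, and (2.8) is applied to the rounded endpoints. Since $1/N=o(d)$, cell lengths and the values of $q$ change only by nonrandom factors tending uniformly to $1$. These factors affect none of the estimates, so the same proof applies.
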